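# Approximating the Pareto Front of Bi-objective Team Formation in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team assigns an expert from an undirected social network to each of $p$ required skills. Its personnel cost is the sum of the fees paid per skill, and its communication cost is the sum of the pairwise distances. The standard 2-approximation handles one weighted combination of these costs and can take quadratic time. We give a randomized algorithm that approximates the entire Pareto front, within $1+\varepsilon$ in personnel cost and $2-2/p+\varepsilon$ in communication cost. For an input of size $M$ with integer weights at most $W$, its expected time is $M(\varepsilon^{-1}\log MW)^{O(1)}$, for any number of skills and with no distance index. We also show limits on both factors. For every fixed $p\ge3$, a ratio below $2-2/p$ in near-linear time would detect $p$-cliques in $\nu$-vertex graphs in time $\nu^{p-1+o(1)}$, which is conjectured to be impossible for combinatorial algorithms. Meeting a personnel budget exactly, with a constant ratio below 3 in near-linear time, would detect triangles in time $\nu^{2+o(1)}$.

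## 1 Introduction

Kargar, An and Zihayat [14] asked how to find, efficiently, a team that is both inexpensive and well connected. They combined personnel cost and communication cost through a tradeoff parameter $\lambda$ and gave a 2-approximation for the combination. Their algorithm tries each candidate as a center and recruits the best holder of each skill for that center. It takes quadratic time, even with a precomputed table of all distances. It also treats one $\lambda$ at a time, and a Pareto-optimal team need not be optimal for any $\lambda$.

The table can be avoided by running one shortest-path search per skill. This is fast for a few skills, but it can still be quadratic for many. A tree embedding gives near-linear time with a logarithmic ratio. We know of no earlier near-linear time algorithm with a constant ratio for an unbounded number of skills, even when all fees are zero.

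In this paper we show that the ratio $2-2/p+\varepsilon$ can be reached in near-linear time, for all budgets at once, if each budget may be exceeded by a factor $1+\varepsilon$ (Theorem 3). The same run therefore solves the problem of [14] within $2-2/p+\varepsilon$ for every $\lambda$.

There are two obstacles. First, sampling skills uniformly does not work. One distant member can account for almost all of a team's communication cost, and the skill that is hard to obtain changes from place to place. Second, even approximating the best center within a factor below $3/2$ is as hard as triangle detection (Theorem 2). Multiplying this loss by the loss of the center method would give a ratio of about 3.

We arrange that the two losses fall on different members. The center method loses a factor 2 only on members close to the center. Our search for a center loses a factor 2 only on members far from it. The search for a skill is confined to the parts of the network where that skill is scarce, and each edge takes part in only polylogarithmically many searches in expectation.

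Section 2 reviews earlier work. Section 3 defines the problem and proves the lower bounds. Section 4 gives the algorithm and its analysis, and Section 5 concludes.

## 2 Related Work

Team formation in a network was introduced by Lappas, Liu and Terzi [16]. The sum of distances and the leader distance were proposed in [13], and personnel costs were added in [14]. Budgeted versions and approximate Pareto sets were studied in [15]. Recent work [21] treats Pareto fronts for a different pair of objectives, submodular utility and cost. We use the notion of an approximate Pareto set from [18].

The center method and its ratio $2-2/p$ go back at least to Gusfield [10]. Felzenszwalb [8] analyzes the same selection problem in a metric space and obtains the same quadratic time bound as [14].

If every skill has a single holder, finding the best center is the 1-median problem. Sampling then gives a $(1+\varepsilon)$-approximation in near-linear time [12], and even estimates for all nodes [4,5]. These methods use one sample of points for the whole network. Theorem 2(b) shows that their accuracy is unlikely to extend to sets of holders.

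Several of our tools are borrowed. We obtain rough estimates from tree embeddings [7,17]. Refining rough estimates by importance sampling is a familiar idea, used for example for the Chamfer distance [3]. We coordinate the samples of different nodes through shared random thresholds, as is standard in survey sampling. Detours through a nearest landmark appear in distance oracles [20], and list trimming comes from knapsack algorithms [11]. The new ingredients are the confined searches of Section 4.3 and their combination with Lemma 1.

Several hypotheses of fine-grained complexity were recently refuted [2,9]. We use none of those, and we state our fine-grained lower bounds as explicit reductions.

## 3 Problem Statement

Let $G$ be an undirected graph with $n$ nodes and $m$ edges, and let $d$ be its shortest-path distance. Each node $x$ is an expert with a fee $t(x)$. Edge lengths and fees are integers in $[0,W]$, where $W\ge1$. A project $P$ consists of $p\ge2$ skills, and skill $s$ comes with a nonempty list $C_s$ of holders. The input size is
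$$M=n+m+\sum_{s\in P}|C_s|.$$
We assume that $G$ is connected. Otherwise its components can be joined by edges of length $3p^2nW$, and teams spanning two components can be discarded. Arithmetic operations take unit time. The notation $\tilde O$ hides a factor $(\varepsilon^{-1}\log MW)^{O(1)}$ whose exponent is an absolute constant.

**Definition 1. (Team and Costs)** A *team* is a tuple $T=(x_s)_{s\in P}$ with $x_s\in C_s$. Its *personnel cost*, *sum of distances*, and *leader distance* from a node $v$ are
$$PC(T)=\sum_s t(x_s),\qquad SD(T)=\sum_{\{s,s'\}\subseteq P}d(x_s,x_{s'}),\qquad LD(v,T)=\sum_s d(v,x_s).$$

As in [14], an expert may serve several skills and is paid for each. The triangle inequality gives, for every node $v$,
$$SD(T)\le(p-1)\,LD(v,T).\tag{1}$$

**Definition 2. (Approximate Pareto Set)** A set of teams is an $(\alpha,\beta)$-*Pareto set* if, for every team $T$, it contains a team $T'$ with $PC(T')\le\alpha PC(T)$ and $SD(T')\le\beta SD(T)$.

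**Problem 1.** Compute an $(\alpha,\beta)$-Pareto set in near-linear time, with $\alpha$ and $\beta$ as small as possible.

We first determine what can be hoped for. In the next two theorems, $\mathcal T(M)\ge M$ is a nondecreasing time bound. The reductions use only weights between 0 and 6.

**Theorem 1.** *Fix $p\ge3$. Suppose that an algorithm approximates the minimum of $SD$ for $p$ skills within a factor smaller than $2-2/p$ in time $\mathcal T(M)$. Then a $p$-clique in a $\nu$-vertex graph can be detected in time $O(\mathcal T(O(\nu^{p-1})))$.*

*Proof.* We may assume that the given graph $H$ is $p$-partite, with parts $V_1,\dots,V_p$ of size $\nu$. We use partial solutions as experts, as in [6].

Skill $i$ has one holder for each clique of $H$ with one vertex in every part except $V_i$. For each pair $\{i,j\}$ and each choice of one vertex from every part except $V_i$ and $V_j$, create a connector node. Join it by edges of length 1 to those holders of $i$ and $j$ that contain the chosen vertices. Finally, join a root to every holder by an edge of length 2. The size of the instance is $O(\nu^{p-1})$.

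Say that holders of different skills *agree* if they have the same vertex in every part that both use. Their distance is 2 if they agree and 4 otherwise. A $p$-clique therefore gives a team with $SD=p(p-1)$.

Suppose that the agreeing pairs of some team contain a cycle. For each $h$, the members of the cycle other than the holder of skill $h$ are connected by agreements. They therefore share a vertex $v_h\in V_h$. For any $h\ne h'$, some member of the cycle has a skill outside $\{h,h'\}$, and its clique contains $v_h$ and $v_{h'}$. Hence $v_1,\dots,v_p$ form a clique.

If $H$ has no $p$-clique, every team thus has at most $p-1$ agreeing pairs, and
$$SD\ge4\binom p2-2(p-1)=(2-2/p)\,p(p-1).$$
The team returned by the algorithm distinguishes the two cases. ∎

Combinatorial algorithms, informally those that avoid fast matrix multiplication, are conjectured to need time $\nu^{p-o(1)}$ for $p$-clique (see [1]). Under that conjecture they need time $M^{p/(p-1)-o(1)}$ to beat $2-2/p$.

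For unbounded $p$, a barrier for all algorithms follows directly from Dinur and Manurangsi [6, Theorem 1]. Under the Exponential Time Hypothesis, no polynomial-time algorithm distinguishes satisfiable binary constraint systems on the complete graph with $p$ variables from those of value below $2^{(\log p)^{3/4}}/p$. Take one expert for each variable and value, with distance 1 between consistent choices and 2 otherwise. A team of value $\sigma$ then has $SD=(2-\sigma)\binom p2$. Under this hypothesis, no constant ratio below 2 is possible in polynomial time.

**Theorem 2.** *Fix $\delta\in(0,1/2)$. Suppose that either of the following tasks can be solved in time $\mathcal T(M)$.*

*(a) Given a feasible budget $B$, find a team with $PC\le B$ whose $SD$ is within a factor $3-\delta$ of the least among such teams.*

*(b) Find a node minimizing $f(v)=\sum_s d(v,C_s)$ within a factor $3/2-\delta$.*

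*Then a triangle in a $\nu$-vertex graph can be detected in time $O(\mathcal T(O(\nu^2)))$.*

*Proof.* Let $H$ be tripartite, with parts $V_1,V_2,V_3$ of size $\nu\ge2$. In both constructions, a root without skills is joined to all nodes by edges of length 6.

(a) Each vertex of $V_1\cup V_2$ becomes a *site*: four experts with fees $0,1,2,3$, joined by edges of length 0. A site can thus offer a skill at any of these prices. Sites adjacent in $H$ are joined by an edge of length 1. There are two ordinary skills $s$ and $\bar s$ for each $s\in V_3$, and $k=\lceil6\nu/\delta\rceil$ anchor skills.

- Site $i\in V_1$ offers $(s,\bar s)$ at prices $(3,1)$ if $is\in E(H)$, and at prices $(1,3)$ otherwise. It offers all anchors for free.
- Site $j\in V_2$ offers $s$ at price 0 if $js\in E(H)$, and at price 2 otherwise. It offers no other skills.

A team hired entirely at one site of $V_1$ costs $4\nu$. Set $B=4\nu-3$. Given a triangle $ijs$, hire skill $s$ at $j$ and everything else at $i$. This meets the budget with $SD<k+2\nu$. The algorithm then returns a team within the budget with $SD<(3-\delta)(k+2\nu)<3k$.

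In the returned team, some anchor lies at a site $i\in V_1$ whose total distance to the ordinary members is less than 3. Relative to the prices at $i$, these members save at least 3 in total. So one of them saves more than its distance from $i$.

A member at distance 0 saves nothing. A member at distance 2 lies in $V_1$ and saves at most 2. No member saves more than 3. The member in question is therefore at distance 1 and saves more than 1. It must serve a skill $s$ at a site $j$ such that $ijs$ is a triangle. We find it by checking all pairs of members. If the algorithm returns no team in its allotted time, or the check finds nothing, then $H$ has no triangle.

(b) Keep the edges between $V_1$ and $V_2$ with length 1, and those between $V_1$ and $V_3$ with length 3. There is one skill for each $s\in V_3$, and there are two anchor skills. Node $s\in V_3$ holds every skill except $s$. Node $j\in V_2$ holds skill $s$ if $js\in E(H)$.

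The anchors give $f(v)\ge6$ for all $v\notin V_3$. For $s\in V_3$ we have $f(s)=d(s,C_s)$. This equals 4 if $s$ lies in a triangle and is at least 6 otherwise. It suffices to test whether the returned node lies in a triangle. ∎

These results leave $\alpha=1+\varepsilon$ and $\beta=2-2/p+\varepsilon$ as the natural target. The next section attains it.

## 4 Algorithms

Throughout this section, $\varepsilon\le1/100$ and $1/\varepsilon$ is an even integer. We rescale $\varepsilon$ by a constant at the end. Put $L=\ln(MW/\varepsilon)$. Inequalities between pairs are coordinatewise, and $\mathbf 1=(1,1)$.

### 4.1 Centers and Their Teams

The first lemma shows that the center method can afford to pay twice for distant members.

**Lemma 1.** *Let $T=(x_s)$ be a team and let $F_T=\dfrac{2\,SD(T)}{(1-\varepsilon)p}$. There are a node $o$ and a set $I\subseteq P$ such that $d(o,x_s)\le 2F_T/(\varepsilon p)$ for all $s\in I$, and*
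$$\sum_{s\in I}d(o,x_s)+2\sum_{s\notin I}d(o,x_s)\le F_T.\tag{2}$$

*Proof.* The case $SD(T)=0$ is trivial. Otherwise let $\ell_s=LD(x_s,T)$, so that $\sum_s\ell_s=2SD(T)$. Let
$$I=\{s:\ell_s\le2SD(T)/(\varepsilon p)\}.$$
By Markov's inequality, $|I|\ge(1-\varepsilon)p$. For $i,s\in I$, the triangle inequality gives $p\,d(x_i,x_s)\le\ell_i+\ell_s\le2F_T/\varepsilon$.

Now sum the left side of (2) over the choices $o=x_i$ with $i\in I$. Each pair of skills that meets $I$ is counted exactly twice, so the total is at most $2SD(T)$. Some choice of $o$ therefore gives at most $2SD(T)/|I|\le F_T$. ∎

Once a center is known, choosing its team is a knapsack problem. We use the following routine.

**Lemma 2. (Merge)** *Suppose we are given a bound $b>0$ and $k\le p$ nonempty lists of nonnegative pairs, of total length $N$. A selection takes one pair from each list. In time $\tilde O(N)$ we can either return a selection with sum at most $((1+\varepsilon)b,\,b)$, or correctly report that no selection has sum at most $b\mathbf 1$.*

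*Proof.* If $k=0$, return the empty selection. Otherwise raise every first coordinate to at least $\varepsilon b/(3k)$. Place the lists at the leaves of a binary tree of height $h=\lceil\log_2k\rceil$, and put $\gamma=\varepsilon/(3h+3)$.

At an internal node, form all sums of one retained pair from each child. At every node, discard the pairs whose first coordinate exceeds $(1+\varepsilon)b$. Among the pairs whose first coordinate lies in an interval $[(1+\gamma)^j,(1+\gamma)^{j+1})$, retain only one, with least second coordinate. Each node retains $\tilde O(1)$ pairs, which gives the time bound.

Fix a selection whose original sum is at most $b\mathbf 1$. By induction, a node of height $i$ retains a pair that exceeds the corresponding raised partial sum by a factor at most $(1+\gamma)^{i+1}$ in the first coordinate, and not at all in the second. This pair is never too large, since $(1+\varepsilon/3)(1+\gamma)^{h+1}\le1+\varepsilon$. At the root, return the selection of a retained pair with second coordinate at most $b$, if there is one. ∎

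The algorithm tries target values $B$ for the personnel cost and $F$ for the leader distance. Until Section 4.5 we fix one target $(B,F)$, and we **divide all fees by $B$ and all lengths by $F$**. Put
$$\rho=\frac2{\varepsilon p},\qquad \psi(\ell)=\begin{cases}\ell&\text{if }\ell\le\rho,\\2\ell&\text{if }\ell>\rho.\end{cases}$$

**Definition 3. (Witness)** A node $o$ is a *witness* for the target if some team $(x_s)$ satisfies $\sum_s\psi(d(o,x_s))\le1$ and $\sum_st(x_s)\le1$.

By Lemma 1, a team $T$ provides a witness whenever $B\ge PC(T)$ and $F\ge F_T$ in the original units.

### 4.2 Rough Estimates and Local Samples

We use the following theorem of Mendel and Schwob [17, Theorem 2], which implements the embedding of [7]. For a connected graph of size $O(M)$ with positive edge lengths, one can sample, in expected time $O(M\log^3M)$, the tree of an ultrametric $u$ such that $u\ge d$ always and $\mathbb E\,u(v,v')\le\kappa\,d(v,v')$ for all $v,v'$. Here $\kappa=O(\log M)$. We contract edges of length zero before applying it.

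Set
$$\Lambda=10\left(\frac2\varepsilon+4\kappa\right),\qquad \eta=\frac{\varepsilon}{\Lambda},\qquad Z=\frac{\varepsilon^3}{20\Lambda L}.$$
The quantities $\Lambda$, $1/\eta$ and $1/Z$ are all $\tilde O(1)$.

Attach to each node $x$ a leaf $x'$ by an edge of length $t(x)$, and sample $u$ for this enlarged graph. Let $r(v,s)$ be the least number $2^i\rho$, with $i\ge0$ an integer, that is at least $\min_{x\in C_s}u(v,x')$. Then
$$r(v,s)\ge\rho,\qquad\text{and some }x\in C_s\text{ has }d(v,x)+t(x)\le r(v,s).\tag{3}$$

Call a node $w$ of $G$ a *hub* if $\sum_sr(w,s)\le\Lambda$. For a witness, the expectation of this sum is at most $p\rho+4\kappa=\Lambda/10$. So a fixed witness is a hub with probability at least $9/10$.

For each skill $s$, draw an independent threshold $\tau_s$ uniformly from $(0,Z]$. At a hub $w$, we call skill $s$

- *sampled* if $\tau_s\le r(w,s)$, and
- *active* if $\eta\tau_s\le r(w,s)$.

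Every sampled skill is active. Given $u$, skill $s$ is sampled at $w$ with probability $q(w,s)=\min\{1,r(w,s)/Z\}$.

The table of all values $r(v,s)$ is too large to write down, but we need only a small part of it.

**Lemma 3.** *Given $u$ and the thresholds, we can list the hubs and all active pairs $(w,s)$, with their values $r(w,s)$, in time $\tilde O(M+A)$. Here $A$ is the number of active pairs.*

*Proof.* Let $J$ be the least integer with $2^J\rho\ge\Lambda$. For $0\le i\le J$, the relation $u\le2^i\rho$ partitions the nodes into level-$i$ clusters. Skill $s$ is *present* in a cluster that contains some $x'$ with $x\in C_s$, and is *missing* otherwise. Sorted lists of the present skills of all clusters take time $\tilde O(M)$ to build. We have
$$r(v,s)=\rho+\sum_{i\ge0}2^i\rho\,[\,s\text{ is missing from the level-}i\text{ cluster of }v\,].$$
A node whose level-$J$ cluster misses a skill is not a hub. For any other node, the list lengths give $\sum_s r(v,s)$ in time $\tilde O(1)$. A single value $r(v,s)$ takes $J+1$ lookups.

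Sort the skills by threshold. Those with $\eta\tau_s\le\rho$ are active at every hub. For any other active pair $(w,s)$, there is a level $i<J$ such that $s$ is missing from the cluster of $w$ and $\eta\tau_s\le2^{i+1}\rho$.

For each level-$i$ cluster that contains a hub, scan the skills in order as long as $\eta\tau_s\le2^{i+1}\rho$. A scanned skill is either present in the cluster or active at all of its hubs. Each level therefore takes time $\tilde O(M+A)$. ∎

### 4.3 Confined Searches

Let $\pi(y)$ be a hub nearest to node $y$, with $\pi(w)=w$ for each hub $w$. One multi-source run of Dijkstra's algorithm finds all $\pi(y)$ and $d(y,\pi(y))$. The *region* of skill $s$ is
$$U_s=\{y:\ s\text{ is active at }\pi(y)\}.$$
The hubs and $\pi$ do not depend on the thresholds. The expected number of active skills at a hub $w$ is at most $\sum_sr(w,s)/(\eta Z)\le\Lambda/(\eta Z)$. Hence
$$\mathbb E\sum_s\sum_{y\in U_s}(1+\deg y)\le(n+2m)\frac{\Lambda}{\eta Z}=\tilde O(M).\tag{4}$$
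This also bounds the expected number of active pairs.

The *fee levels* are the numbers $(\varepsilon/p)(1+\varepsilon)^j$ for $j=0,1,\dots$, up to the first one that is at least 1. For each skill $s$ and fee level $c$, run Dijkstra's algorithm using only the edges with an endpoint in $U_s$. There are two kinds of sources:

- each holder $x\in C_s\cap U_s$ with $t(x)\le c$, with initial label 0;
- each node $y\notin U_s$ adjacent to $U_s$, with initial label $d(y,\pi(y))$.

Let $e(w,s,c)$ be the final label of a hub $w\in U_s$, possibly infinite. By (4), all these searches together take expected time $\tilde O(M)$.

**Lemma 4.** *Let $s$ be active at the hub $w$, and write $e=e(w,s,c)$.*

*(a) If $e$ is finite, some $x\in C_s$ satisfies $(d(w,x),t(x))\le(e,c)+\eta\tau_s\mathbf 1$.*

*(b) Every $x\in C_s$ with $t(x)\le c$ satisfies $e\le\psi(d(w,x))+\eta\tau_s$.*

*Proof.* (a) If the label comes from a holder, take that holder. Otherwise it comes from a node $y\notin U_s$, and $d(w,\pi(y))\le e$. Skill $s$ is not active at $\pi(y)$, so (3) gives a holder $x$ with $d(\pi(y),x)+t(x)<\eta\tau_s$. This holder satisfies the claim.

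(b) Take a shortest path from $w$ to $x$. If it stays in $U_s$, then $e\le d(w,x)$. Otherwise let $y$ be its first node outside $U_s$. Since $w$ is a hub,
$$d(y,\pi(y))\le d(y,w)\le d(w,x).$$
Moreover, $e\le d(w,y)+d(y,\pi(y))$. Thus $e\le2d(w,x)$, which suffices if $d(w,x)>\rho$. If $d(w,x)\le\rho$, then
$$d(y,\pi(y))\le\rho\le r(\pi(y),s)<\eta\tau_s,$$
and so $e\le d(w,x)+\eta\tau_s$. ∎

### 4.4 Testing All Hubs

For a skill $s$ sampled at $w$, its *menu* consists of the finite pairs $(e(w,s,c),c)$ and the fallback pair $r(w,s)\mathbf 1$. Its *weighted menu* consists of the same pairs divided by $q(w,s)$. Each hub solves a small knapsack problem on its weighted menus.

**Algorithm 1.** Test of one target

**Input:** the network, the project, and a target $(B,F)$.
**Output:** a set of passing hubs, and possibly a team with its center.

1. Normalize the fees and lengths. Sample $u$ and find the hubs. If there are none, stop.
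2. Compute $\pi$, draw the thresholds, and list the active pairs.
3. Run the confined searches.
4. For each hub $w$ with at most $10\Lambda/Z$ sampled skills, run Merge on their weighted menus with $b=1+16\varepsilon$. The hub *passes* if a selection is returned.
5. If some hub passes, take any one such hub $w$ and compute all distances from it. Run Merge on the $p$ lists $\{(d(w,x),t(x)):x\in C_s\}$ with $b=1+40\varepsilon$. Return the resulting team, if any, with center $w$.

By Lemmas 2 and 3 and by (4), the expected time is $\tilde O(M)$.

A sampled skill satisfies $\tau_s/q(w,s)\le Z$. So at a hub with at most $10\Lambda/Z$ sampled skills, the weighted additive errors of Lemma 4 total
$$\sum_{s\text{ sampled at }w}\frac{\eta\tau_s}{q(w,s)}\le10\Lambda\eta=10\varepsilon.\tag{5}$$

The menus depend on the thresholds, which also determine the sample. In the next two proofs we therefore apply concentration bounds only to quantities defined independently of the thresholds, and we pass to the menus through Lemma 4.

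**Lemma 5.** *A fixed witness $o$ passes with probability at least $3/5$.*

*Proof.* With probability at least $9/10$, the node $o$ is a hub. Fix such a $u$, and write $r_s=r(o,s)$ and $q_s=q(o,s)$. Let $(x_s)$ be a team as in Definition 3, and let $c_s$ be the least fee level that is at least $t(x_s)$. The pairs
$$z_s=\big(\psi(d(o,x_s)),\,c_s\big)$$
have sum at most $(1,1+2\varepsilon)$.

If a coordinate of $z_s$ exceeds $r_s/\varepsilon$, replace $z_s$ by $r_s\mathbf 1$. These replacements add at most $\varepsilon(2+2\varepsilon)$ to each coordinate of the sum. Afterwards,
$$\sum_sz_s\le(1+5\varepsilon)\mathbf 1\qquad\text{and}\qquad z_s\le(r_s/\varepsilon)\mathbf 1\ \text{ for all }s.$$

Let $\hat z=\sum_{s\text{ sampled}}z_s/q_s$. Its mean is $\sum_sz_s$. Coordinate $j$ of $\hat z$ has variance at most
$$\sum_{s:\,q_s<1}\frac{Z z_{s,j}^2}{r_s}\le\frac Z\varepsilon\sum_sz_{s,j}\le\frac{2Z}\varepsilon.$$
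By Chebyshev's inequality, each coordinate exceeds $1+6\varepsilon$ with probability at most $2Z/\varepsilon^3\le1/10$. The expected number of sampled skills is at most $\Lambda/Z$, so this number exceeds $10\Lambda/Z$ with probability at most $1/10$.

Suppose that none of these four failures occurs. For each sampled skill, choose the fallback pair if $z_s$ was replaced, and choose $(e(o,s,c_s),c_s)$ otherwise. By Lemma 4(b) and (5), the weighted sum is at most $\hat z+10\varepsilon\mathbf 1\le(1+16\varepsilon)\mathbf 1$. Hence $o$ passes. ∎

The converse must hold for exponentially many selections at once. We handle the skills of large rough value exactly, and we show that for the others it is enough to control $1/\varepsilon+1$ linear combinations of the two costs.

**Lemma 6.** *With probability at least $1-e^{-100L}$, every passing hub $w$ has a team $T$ with $(LD(w,T),PC(T))\le(1+40\varepsilon)\mathbf 1$.*

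*Proof.* Fix $u$ and a hub $w$, and write $r_s=r(w,s)$ and $q_s=q(w,s)$. Call $s$ *light* if $r_s<Z$, and *heavy* otherwise. Heavy skills are always sampled and have $q_s=1$.

For a light skill, let $Y_s$ be the set of pairs $(d(w,x),t(x))$, with $x\in C_s$, that are at most $\varepsilon\mathbf 1$. For $\theta\in[0,1]$, write $\langle\theta,y\rangle=\theta y_1+(1-\theta)y_2$ and define
$$g_s(\theta)=\min_{y\in Y_s}\langle\theta,y\rangle,\qquad g(\theta)=\sum_{s\text{ light}}g_s(\theta),\qquad \hat g(\theta)=\sum_{s\text{ light, sampled}}\frac{g_s(\theta)}{q_s}.$$
By (3), $Y_s$ is nonempty and $g_s(\theta)\le r_s$. Thus $\hat g(\theta)$ is a sum of independent variables in $[0,Z]$, with mean $g(\theta)\le\Lambda$. The Chernoff bound gives
$$\Pr[\hat g(\theta)<g(\theta)-\varepsilon]\le\exp\!\left(-\frac{\varepsilon^2}{2Z\Lambda}\right)=e^{-10L/\varepsilon}.$$
By a union bound, with probability at least $1-e^{-100L}$ we have $g(\theta)\le\hat g(\theta)+\varepsilon$ at all hubs and all grid points $\theta\in\{0,\varepsilon,2\varepsilon,\dots,1\}$. Assume this, and suppose that $w$ passes.

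*From the selection to actual holders.* The selection returned in step 4 has weighted sum at most $(1+18\varepsilon)\mathbf 1$. For each sampled skill $s$, take the holder $x_s$ given by Lemma 4(a), or by (3) if the fallback pair was chosen. Let $y_s=(d(w,x_s),t(x_s))$, and put
$$X=\sum_{s\text{ light, sampled}}y_s/q_s,\qquad X'=\sum_{s\text{ heavy}}y_s.$$
By (5),
$$X+X'\le(1+28\varepsilon)\mathbf 1\le2\cdot\mathbf 1.\tag{6}$$
We keep the holders of the heavy skills. It remains to serve all light skills with total at most $X+12\varepsilon\mathbf 1$.

*A bound at the grid points.* By (6), at most $4/\varepsilon$ sampled light skills have $y_s\notin Y_s$. Together they contribute at most $4Z/\varepsilon\le\varepsilon$ to $\hat g(\theta)$. Every other sampled light skill has $g_s(\theta)\le\langle\theta,y_s\rangle$. So at each grid point,
$$g(\theta)\le\langle\theta,X\rangle+2\varepsilon\le3.$$

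*A bound for every $\theta$.* Given $\theta\in[0,1]$, choose a grid point $\theta'$ between $\theta$ and $1/2$ with $|\theta-\theta'|\le\varepsilon$. Then $\langle\theta,y\rangle\le(1+2\varepsilon)\langle\theta',y\rangle$ for all $y\ge0$. Hence
$$g(\theta)\le g(\theta')+6\varepsilon\le\langle\theta',X\rangle+8\varepsilon\le\langle\theta,X\rangle+10\varepsilon.$$

*Rounding.* Let $Q$ be the Minkowski sum of the convex hulls of the sets $Y_s$. Then $g(\theta)=\min_{y\in Q}\langle\theta,y\rangle$, and the minimax theorem gives
$$\min_{y\in Q}\max_\theta\langle\theta,y-X\rangle=\max_\theta\big(g(\theta)-\langle\theta,X\rangle\big)\le10\varepsilon.$$
So some $y\in Q$ satisfies $y\le X+10\varepsilon\mathbf 1$. By the Shapley–Folkman lemma in the plane [19], $y$ is a sum of points, one from the convex hull of each $Y_s$, all but at most two of which lie in $Y_s$ itself. Replace each exception by an arbitrary point of its set $Y_s$. This adds at most $2\varepsilon\mathbf 1$, and gives holders for all light skills with total at most $X+12\varepsilon\mathbf 1$. The lemma now follows from (6). ∎

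### 4.5 The Pareto Front

We return to the original units. Let $\Gamma$ consist of the numbers $(1+\varepsilon)^i/(2p)$ for $i=0,1,\dots$, up to the first one that is at least $2pnW$. Then $|\Gamma|\le8L/\varepsilon\le e^{2L}$.

**Algorithm 2.** Approximate Pareto set

1. For each $(B,F)\in\Gamma^2$, run Algorithm 1 independently $\lceil20L\rceil$ times.
2. Output each returned team $T'$ together with the number $D(T')=(p-1)LD(w,T')$, where $w$ is its center.

By (1), $D(T')$ is always an upper bound on $SD(T')$.

**Theorem 3.** *Let $\varepsilon\in(0,1)$, and consider an undirected network with integer lengths and fees in $[0,W]$ and a project with any number $p\ge2$ of skills. A randomized algorithm with expected time $M(\varepsilon^{-1}\log MW)^{O(1)}$ outputs $\tilde O(1)$ teams $T'$, each with a bound $D(T')\ge SD(T')$. With probability at least $1-1/M$, for every team $T$ some output team satisfies*
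$$PC(T')\le(1+\varepsilon)PC(T),\qquad D(T')\le(2-2/p+\varepsilon)\,SD(T).$$
*In that event the output is a $(1+\varepsilon,\,2-2/p+\varepsilon)$-Pareto set.*

*Proof.* Algorithm 2 makes $\tilde O(1)$ runs, each in expected time $\tilde O(M)$. There are at most $e^{5L}$ pairs of a node and a target, and at most $e^{6L}$ runs. By Lemmas 5 and 6, the following two statements hold except with probability at most $e^{5L}(2/5)^{20L}+e^{6L}e^{-100L}\le1/M$.

(i) Every witness of every target passes in at least one run for that target.

(ii) The conclusion of Lemma 6 holds in every run.

Assume both. Given a team $T$, let $B$ and $F$ be the least elements of $\Gamma$ with $B\ge PC(T)$ and $F\ge F_T$. They exist because $PC(T)$ and $F_T$ are at most $2pnW$. By Lemma 1 this target has a witness, so by (i) some run has a passing hub. By (ii) and Lemma 2, step 5 of that run returns a team $T'$ with
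$$PC(T')\le(1+42\varepsilon)B,\qquad D(T')\le(p-1)(1+42\varepsilon)F.$$

If $PC(T)\ge1$, then $B\le(1+\varepsilon)PC(T)$. If $SD(T)\ge1$, then $F\le(1+\varepsilon)F_T$, and so
$$D(T')\le\frac{(1+42\varepsilon)(1+\varepsilon)}{1-\varepsilon}\left(2-\frac2p\right)SD(T).$$
If $PC(T)$ or $SD(T)$ is zero, the corresponding target equals $1/(2p)$. The corresponding value $PC(T')$ or $D(T')$ is then a nonnegative integer below 1, and hence zero. Rescaling $\varepsilon$ by a constant completes the proof. ∎

**Corollary 1.** *After one successful run, for any $\lambda\in[0,1]$ we can identify in time $\tilde O(1)$ a team whose combined cost $(p-1)(1-\lambda)PC+2\lambda SD$, as defined in [14], is within a factor $2-2/p+\varepsilon$ of the minimum.*

*Proof.* Choose the output team that minimizes $(p-1)(1-\lambda)PC+2\lambda D$, and apply Theorem 3 to an optimal team. ∎

The same computation also describes the tradeoff available to every possible leader.

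**Theorem 4.** *Under the assumptions of Theorem 3, and with the same expected time and success probability, we can compute for every node $v$ a list of $\tilde O(1)$ pairs $(b,\ell)$ with the following properties.*

*(a) For each listed pair, some team $T$ has $PC(T)\le b$ and $LD(v,T)\le\ell$.*

*(b) For each team $T$, some listed pair has $b\le(1+\varepsilon)PC(T)$ and $\ell\le(2+\varepsilon)LD(v,T)$.*

*In particular, this approximates $\sum_sd(v,C_s)$ within a factor $2+\varepsilon$ for all nodes $v$ at once.*

*Proof.* Whenever $v$ passes for a target $(B,F)$, add the pair $(\lfloor(1+40\varepsilon)B\rfloor,\lfloor(1+40\varepsilon)F\rfloor)$ to its list. Statement (ii) above and integrality give (a).

Since $\psi(\ell)\le2\ell$, the node $v$ is a witness whenever $B\ge PC(T)$ and $F\ge2LD(v,T)$. Take the least such $B,F\in\Gamma$ and apply (i). Zero values are handled by the rounding, as before. This gives (b) after rescaling $\varepsilon$. ∎

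## 5 Conclusions

In undirected networks with fees paid per skill, the whole tradeoff between personnel cost and the sum of distances can be approximated in randomized near-linear time. The factors are $1+\varepsilon$ and $2-2/p+\varepsilon$, for any number of skills. Theorems 1 and 2 show that beating $2-2/p$ at this speed, or removing the slack in the budget, would give fast algorithms for clique or triangle detection.

Our results are asymptotic, and we report no experiments. The polylogarithmic factors are large, so one full search per skill remains preferable for small projects. Two questions remain open. The first is the best near-linear time ratio for the leader distance, where Theorems 2 and 4 leave a gap between $3/2$ and 2. The second is whether the diameter objective of [16] admits a constant ratio in near-linear time for an unbounded number of skills.
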